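# The Optimal Code Length for Ranking Subspaces by Angular Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest subspace search is commonly accelerated with binary codes, yet it has not been known how long the codes must be when the query and the database differ in dimension. This paper determines the length, up to constant factors, for data-independent codes that rank a database by scoring one item at a time. Let the two dimensions be $r\le d$, let the database hold $N$ subspaces, let $\epsilon$ be the additive error allowed in the mean squared cosine of the principal angles, and put $k=\epsilon^{-2}\ln N$. For $\epsilon$ below an absolute constant and large enough ambient dimension, coding the $r$-dimensional side takes
$$\Theta\Big(k+\min\big\{dk/r,\ \sqrt{dk}+k\sqrt{d/r},\ \sqrt{rdk}\big\}\Big)$$
bits, and coding the $d$-dimensional side takes $\Theta(dk/r)$ bits. Existing signatures are therefore optimal when both sides use one length, but can be polynomially too long for the smaller subspace. The worst case over $r$ is $\Theta(k+\sqrt d\,k^{3/4})$. As an application, for small $\epsilon\ge C/n$, the shortest randomized description of an $n$-dimensional mixed quantum state that predicts any given bounded observable within $\epsilon$ has $\Theta(\sqrt n\,\epsilon^{-3/2})$ bits.

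**Keywords:** Nearest Subspace Search, Subspace Hashing, Angular Distance, Code Length, Lower Bound

## 1 Introduction

Linear subspaces describe sets of related observations, such as the images of one face or the frames of one video clip. Recognition and retrieval then become a search for the stored subspace nearest to a query subspace [2]. The two often have very different dimensions, since a query may consist of a few samples while a stored model summarizes many.

Hashing makes such searches cheaper by replacing each object with a short binary code. For vectors, the required length is well understood. Sign random projection [3] estimates an angle within $\epsilon$, with failure probability $\delta$, from $O(\epsilon^{-2}\log(1/\delta))$ bits, and this order is optimal [9].

Subspace hashing has lacked such a theory. Basri et al. [2] map a subspace to its projection matrix, and [19] hashes by thresholding angles. The binary signatures for subspaces (BSS) of Ji et al. [10] have collision probability exactly one minus the angular distance. Random angular projection (RAP), due to Wang et al. [17], approaches that probability with much cheaper rank-one projections. These works do not say whether shorter codes exist.

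The closest answers concern one-dimensional queries and come from communication complexity. Raz [15] showed that $O(\sqrt d)$ bits about a vector decide whether it lies in, or is orthogonal to, a $d$-dimensional subspace. Gosset and Smolin [7] obtained accuracy $\epsilon$ with $\tilde O(\sqrt d/\epsilon+\epsilon^{-2})$ bits. At constant accuracy, $\Omega(\sqrt d)$ bits are necessary for one message [4, 7], and by a recent theorem of C. Wang [18] even with interaction. In a different model, a bound of the form $\sqrt{rd}/\epsilon$ appears for the number of copies of a rank-$r$ quantum state that suffice to predict an observable [14]. To our knowledge, no matching bounds on code length were known for general $r$.

In this paper, we find the optimal length for every pair of dimensions, every database size and every sufficiently small error. The answer has five regimes. Two of them reflect an obstacle that vectors do not have: a code must spread its bits over many directions of the subspace, and spreading makes every bit less useful. Our main contribution is a proof that no code avoids this loss. It applies to arbitrary encoders and arbitrary score functions, with no limit on computation. A simple code, named random frame projection, together with BSS, attains the bound.

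## 2 Subspace Frame Projection

Throughout, $S$ and $T$ are subspaces of $\mathbb R^n$ with dimensions $r\le d$ and orthonormal bases $P_S$ and $P_T$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants, and $\asymp$ hides only such constants.

### 2.1 Angular Distance

**Definition 1 Affinity** *The affinity of $S$ and $T$ is the mean squared cosine of their principal angles,*
$$a(S,T)=\tfrac1r\,|P_S^\top P_T|^2\in[0,1].$$

The angular distance of [10, 17] is
$$dist(S,T)=\tfrac1\pi\arccos\big(\sqrt{r/d}\;a(S,T)\big).\tag{1}$$
For fixed dimensions, the nearest subspace is thus the one of largest affinity.

In a search, the query has one of the dimensions $r,d$, and all $N$ database items have the other.

**Definition 2 Ranking Scheme** *A $b$-bit ranking scheme consists of a random seed, an encoder and a score. The encoder maps each subspace on one side (the query or the items) to $\{0,1\}^b$. The score of a query–item pair is a real function of the seed, the code and the uncoded subspace. The item with the highest score is returned, with ties broken at random.*

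*The scheme is $(\epsilon,N)$-accurate if, for every query and database fixed in advance, the returned item has affinity within $\epsilon$ of the maximum with probability at least $2/3$.*

All maps are assumed measurable. Hamming ranking is a special case, because the score may itself hash the uncoded subspace.

### 2.2 Random Frame Projection

RAP is built on the function $\alpha_y(T)=|P_T^\top y|^2$, evaluated at random vectors $y$. We evaluate it at vectors reconstructed from the code of $S$.

**Definition 3 Random Frame Projection** *Fix $1\le L\le r$ and $m\ge2$. The seed contains a uniform rotation $O\in SO(r)$ and independent standard Gaussian vectors $g_{ji}\in\mathbb R^n$, for $j\le L$ and $i\le m$. Let $u_j$ be the $j$-th column of $P_SO$. The code of $S$ consists of the $b=Lm$ bits $s_{ji}=\operatorname{sgn}\langle g_{ji},u_j\rangle$. The score of $T$ is*
$$\hat a=\frac{\pi}{2L(m-1)}\sum_{j=1}^L\big(\alpha_{y_j}(T)-d\big),\qquad y_j=\frac1{\sqrt m}\sum_{i=1}^m s_{ji}\,g_{ji}.$$

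Once the seed is drawn, encoding takes $O(nrL+nb)$ operations. For $L=1$ this is a variant of the protocols in [7, 15]. Averaging over random directions is the usual device of stochastic trace estimation [12].

**Example 1** *Suppose that half of an orthonormal basis of $S$ lies in $T$ and the other half is orthogonal to $T$. Then $a=1/2$, while $\alpha_{u_1}(T)$ has variance $1/(2r+4)$. With $L=1$, the error therefore stays of order $r^{-1/2}$ however many bits are spent.*

**Theorem 1** *For every $S,T$ and $q\ge1$, with probability at least $1-e^{-q}$,*
$$|\hat a-a(S,T)|\le C\left(\sqrt{\frac qb}+\frac{q+\sqrt{dLq}}{b}+\mathbf 1_{L<r}\sqrt{\frac q{rL}}\right).$$

All proofs are given in the supplementary material at the end of the paper. The last term favors many directions and the middle term favors few. The next section shows that this conflict affects every code.

## 3 Optimal Subspace Hashing

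Let $b_{\rm low}$ be the least length of an $(\epsilon,N)$-accurate scheme that codes the $r$-dimensional side. Let $b_{\rm high}$ be the least length when the $d$-dimensional side is coded. Define
$$\beta(r,d,k)=k+\min\Big\{\frac{dk}{r},\ \sqrt{dk}+k\sqrt{\frac dr},\ \sqrt{rdk}\Big\}.$$

**Theorem 2** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. Let $1\le r\le d$, $N\ge2$, $0<\epsilon\le\epsilon_0$, $k=\epsilon^{-2}\ln N$ and $n\ge C_0dk$. Then, whichever side is the query,*
$$b_{\rm low}\asymp\beta(r,d,k),\qquad b_{\rm high}\asymp dk/r.$$
*The upper bounds hold for every $n$. If $2r\le d$ and $k\le rd/C_0$, the lower bound on $b_{\rm low}$ already holds for $n\ge3d$.*

**Table 1.** The optimal code length for the smaller subspace.

| Range | $b_{\rm low}$ | Attained by |
|---|---|---|
| $k\le r^2/d$ | $dk/r$ | BSS |
| $r^2/d\le k\le r$ | $\sqrt{dk}$ | frame projection, $L\asymp1$ |
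| $r\le k\le r^2$ | $k\sqrt{d/r}$ | frame projection, $L\asymp k/r$ |
| $r^2\le k\le rd$ | $\sqrt{rdk}$ | frame projection, $L=r$ |
| $rd\le k$ | $k$ | frame projection, $L=r$ |

If both sides are hashed to the same length, Theorem 2 forces $\Omega(dk/r)$ bits. BSS attains this, as does RAP in its limit of many projections. For the smaller subspace, the same length can be far from optimal.

**Example 2** *Let $k=d$ and $r=\sqrt d$. Then $b_{\rm high}\asymp d^{3/2}$ and $b_{\rm low}\asymp d^{5/4}$. A one-dimensional query with the same $k$ needs only $\Theta(d)$ bits.*

The lower bound rests on the following idea. We correlate $S$ and $T$ through a hidden $r\times r$ matrix $R$ whose trace determines the affinity. A $b$-bit code can carry much more than $b/L$ bits about at most $L$ directions of $S$. We raise the trace of $R$ while leaving those directions unchanged, so the code barely notices. This also alters the traceless part of $R$, but random noise placed in that part hides the alteration.

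The difficulty is that the favored directions may depend on $S$ and need not be readable from the code. We identify them by splitting the noise in $S$ into two equal halves that the code cannot tell apart.

Differentiating along a Gaussian correlation and bounding a conditional mean is related to the level-one method of [6]. The integration by parts against the noise follows the van Trees inequality [5]. The simpler bounds $\Omega(k)$ and $\Omega(dk/r)$ use strong data processing as in [8], and have close analogues in [9, 13].

## 4 Applications

### 4.1 Distance Estimation for Arbitrary Dimensions

Theorem 2 also settles the length needed to estimate a single affinity.

**Corollary 1** *Let $\epsilon\le\epsilon_0/2$, $\delta\le1/3$, $k=\epsilon^{-2}\ln(1/\delta)$ and $n\ge Cdk$. Consider codes of $S$ from which, given $T$ and the seed, $a(S,T)$ can be estimated within $\epsilon$ with failure probability at most $\delta$. Their least length is $\Theta(\beta(r,d,k))$. Its maximum over $r\le d$ is*
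$$\Theta\big(k+\sqrt d\,k^{3/4}\big).$$

For $k\le d^2$, the hardest queries have dimension about $\sqrt k$. They are harder than both vectors and $d$-dimensional queries.

### 4.2 Descriptions of Mixed Quantum States

A density matrix $\rho$ is a positive semidefinite matrix of trace one. Following [7], we ask for a classical description of $\rho$, made with a shared seed, with this guarantee: for each Hermitian $H$ with $\|H\|\le1$, it yields $\operatorname{tr}(\rho H)$ within $\epsilon$ with probability $2/3$.

**Corollary 2** *For $n\times n$ density matrices and $C/n\le\epsilon\le c$, the least length of such a description is $\Theta(\sqrt n\,\epsilon^{-3/2})$.*

Pure states need only $\tilde O(\sqrt n/\epsilon+\epsilon^{-2})$ bits [7]. Mixed states can therefore be polynomially more expensive to describe.

## 5 Conclusions

We have determined the code length needed on either side for ranking subspaces by angular distance. Three questions remain open. The first is the joint trade-off when both sides are coded with different lengths. The second is whether a decoder that examines the whole database at once can beat rows three and four of Table 1; for a coded query it cannot beat the other rows (Remark 1). The third is whether interaction helps, since our lower bounds concern a single message.

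## Supplementary Material

### A Standard Facts

We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable.

**(F1)** [16] Let $x$ have independent centered coordinates of subgaussian norm $O(1)$, and let $q\ge1$. For a fixed vector $u$ and matrix $H$, with probability at least $1-e^{-q}$,
$$|\langle u,x\rangle|\le C|u|\sqrt q,\qquad |x^\top Hx-\mathbf E\,x^\top Hx|\le C(|H|\sqrt q+\|H\|q).$$

**(F2)** [11, 16] For $s\ge1$, a $\lambda$-Lipschitz function of a standard Gaussian vector is within $C\lambda\sqrt s$ of its mean and of its median in $L^s$. For a uniform element of $SO(h)$ with the Frobenius metric, the bound is $C\lambda\sqrt{s/h}$. Tail bounds follow by Markov's inequality. A standard Gaussian $h\times h'$ matrix has expected operator norm at most $\sqrt h+\sqrt{h'}$.

**(F3)** (Hypercontractivity [1].) Let $(A,G)$ be jointly Gaussian with canonical correlations at most $1/2$. If $f$ and $g$ take values in $[0,1]$, then $\mathbf E f(A)g(G)\le(\mathbf Ef\cdot\mathbf Eg)^{2/3}$.

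**(F4)** (Strong data processing [1, 8].) Let $x,y$ be standard Gaussian vectors with cross-covariance $\theta I$. If $\tau$ is conditionally independent of $y$ given $x$, then $I(\tau;y)\le\theta^2I(\tau;x)$.

**(F5)** For a standard Gaussian $\xi$ and an event $E$, we have $|\mathbf E[\xi\mid E]|^2\le2\ln(1/\Pr E)$. This follows by applying Jensen's inequality to $e^{\langle u,\xi\rangle}$ with $u=\mathbf E[\xi\mid E]$.

### B Upper Bounds

**Proof of Theorem 1.** Fix $O$, and let $H$ be any symmetric matrix with $\|H\|\le1$ and $|H|^2\le d$.

The component of $y_j$ along $u_j$ is $m^{-1/2}\sum_i|\langle g_{ji},u_j\rangle|$. It has mean $\sqrt{2m/\pi}$ and variance $1-2/\pi$. The orthogonal component is an independent standard Gaussian. Hence
$$y_j=\sqrt{2m/\pi}\,u_j+e_j,$$
where the $e_j$ are independent. In an orthonormal basis containing $u_j$, the coordinates of $e_j$ are as in (F1). Also
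$$\mathbf E\,y_j^\top Hy_j=\operatorname{tr}H+\tfrac2\pi(m-1)\,u_j^\top Hu_j.$$
Apply (F1) to the linear and quadratic terms in $(e_1,\dots,e_L)$. With probability at least $1-e^{-q}/2$,
$$\Big|\frac{\pi}{2L(m-1)}\sum_j\big(y_j^\top Hy_j-\operatorname{tr}H\big)-\frac1L\sum_ju_j^\top Hu_j\Big|\le C\,\frac{\sqrt{bq}+\sqrt{dLq}+q}{b}.\tag{2}$$

Now take $H=P_TP_T^\top$. As a function of $O$, the average $L^{-1}\sum_ju_j^\top Hu_j$ has mean $a(S,T)$ and is $2/\sqrt L$-Lipschitz. It is constant when $L=r$. Fact (F2) completes the proof. ∎

**Upper bounds in Theorem 2.** It suffices to estimate each affinity within $\epsilon/2$ with failure probability $1/(3N)$.

A BSS bit is the sign of the inner product of the projection matrix with a Gaussian matrix. The bits of $S$ and $T$ differ with probability $dist(S,T)$ [3, 10]. By Hoeffding's inequality and (1), $O(dk/r)$ bits suffice, on either side.

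For the other terms of $\beta$, use Theorem 1 with $q=\ln(3N)$ and $L=\min\{r,\lceil Ck/r\rceil\}$. Then $O(k+\sqrt{dkL})$ bits suffice, and
$$\sqrt{dkL}=O\big(\min\{\sqrt{dk}+k\sqrt{d/r},\ \sqrt{rdk}\}\big).\qquad∎$$

### C Lower Bounds

#### C.1 Two Basic Bounds

**Lemma 1** *If $n\ge C_0dk$, then $b_{\rm low}\ge ck$ and $b_{\rm high}\ge c\,dk/r$.*

*Proof.* Put $t=\lfloor d/r\rfloor$ and $m=\lceil Ck\rceil$, and take $t$ orthogonal copies of $\mathbb R^{m+1}\otimes\mathbb R^r$. For $x\in\mathbb R^m$, let $E_i(x)$ be the subspace $\operatorname{span}\{(\sqrt m,x)\}\otimes\mathbb R^r$ of the $i$-th copy.

Let $y_1,\dots,y_t$ be independent standard Gaussians, and let $x$ be $\theta$-correlated with $y_i$. Set $S=E_i(x)$ and $T=\bigoplus_jE_j(y_j)$, padded to dimension $d$ by fixed new coordinates. By (F1), $a(S,T)$ is within $\epsilon$ of $(1+\theta)^2/4$ except with probability $0.01/N$.

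One member of this pair is the query. Call the other the planted item, and add $N-1$ decoy items with the same marginal law, independent of the pair. For $\theta=0$, the planted item is returned with probability $1/N$. For $\theta=8\epsilon$, it is returned with probability at least $0.65$.

This event depends only on the code, the uncoded member of the pair, the seed and independent randomness. Given the seed, the mutual information between the code and the uncoded member is the divergence between their joint laws in the two cases. It is therefore at least $c\ln N$.

If $S$ is coded, (F4) bounds this information by $\theta^2b$. If $T$ is coded, independence of the $y_j$ lets us choose $i$ so that the code has at most $b/t$ information about $y_i$. Then (F4) gives the bound $\theta^2b/t$. ∎

If $2r>d$ or $k>rd/C_0$, then $\beta=O(k)$ and Lemma 1 finishes the proof. From now on assume $2r\le d$ and $k\le rd/C_0$. Put
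$$h=\lfloor d/2\rfloor,\qquad q=2+\ln N\asymp\epsilon^2k.$$

#### C.2 The Hard Pairs

Let $Z$ consist of the first $r$ columns of a uniform element of $SO(h)$. Let $U,W\in\mathbb R^{h\times h}$ and $\xi_0,\xi_1,\xi_2\in\mathbb R^{h\times r}$ be standard Gaussian. All of these are independent. For an $r\times r$ matrix $R$ with $\|R\|<1$, define
$$Y=UZR+\xi_0(I-R^\top R)^{1/2}+\xi_1,\qquad A=Y+\xi_2,\qquad G=U+W.$$
Write $\mathbf E_R$ for expectation under this law. It has two properties.

**(P1)** The laws of $(Z,Y,A)$ and of $(Z,G)$ do not depend on $R$. Indeed, given $Z$, the matrix $Y-\xi_1$ is standard Gaussian.

**(P2)** For bounded measurable $f(Z,Y,A,G)$, the function $\mathbf E_Rf$ is smooth in $R$, and
$$\nabla_R\,\mathbf E_Rf=\mathbf E_R[f\,\mathcal M],\qquad \mathcal M=Z^\top W^\top\xi_1.$$

To prove (P2), condition on $Z$. The pair $(G,Y)$ is a nondegenerate Gaussian, and $R$ enters only through the cross-covariance $ZR$ of corresponding rows. Its density $p$ thus satisfies
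$$\partial_{R_{ij}}p=\sum_{a,l}Z_{li}\,\partial_{G_{al}}\partial_{Y_{aj}}p.$$
Write $p$ as a convolution with the densities of $W$ and $\xi_1$. The two derivatives then produce the factor $W_{al}(\xi_1)_{aj}$. Finally, the law of $A$ given $(Z,Y,G)$ does not involve $R$.

We now turn these matrices into subspaces. Let $\bar A$ and $\bar G$ be the contractions nearest in Frobenius norm to $A/(8\sqrt h)$ and $G/(8\sqrt h)$. Define the orthogonal matrix
$$O=\begin{pmatrix}\bar G&(I-\bar G\bar G^\top)^{1/2}\\(I-\bar G^\top\bar G)^{1/2}&-\bar G^\top\end{pmatrix}.$$
In $\mathbb R^{2h}\oplus\mathbb R^{2h}\oplus\mathbb R^r$, let $T=\{(x,Ox,0)\}$, and let
$$S=\Big\{\big((Zy,0),\ (\bar Ay,0),\ (I-\bar A^\top\bar A)^{1/2}y\big):y\in\mathbb R^r\Big\}.$$
If $d$ is odd, add one new coordinate direction to $T$. The ambient dimension is at most $3d$. Each parametrization is $\sqrt2$ times an isometry, so
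$$a(S,T)=\frac{r+|\bar A|^2+2\langle\bar GZ,\bar A\rangle}{4r}.$$

For $\|R\|\le1/2$, the following hold together, except with probability $0.01/N$.

- By (F1), $|A|^2$ and $\langle GZ,A\rangle$ are within $C(\sqrt{hrq}+q)$ of $3hr$ and $h\operatorname{tr}R$, respectively.
- The distances $|\bar A-A/(8\sqrt h)|$ and $|\bar G-G/(8\sqrt h)|$ are at most $C\sqrt{q/h}$. Indeed, by (F2) they have median zero, and they are $O(h^{-1/2})$-Lipschitz functions of standard Gaussians.

We have $|\bar A|,|\bar GZ|\le\sqrt r$ and $q/(hr)\le C\epsilon^2/C_0$. For $C_0$ large, it follows that on this event
$$\Big|a(S,T)-\frac{67}{256}-\frac{\operatorname{tr}R}{128\,r}\Big|\le C\sqrt{\frac q{hr}}\le\epsilon.\tag{3}$$

Next we randomize $R$. Let $\Gamma$ be $\sigma$ times a standard Gaussian on the space of traceless $r\times r$ matrices. By (F2), we can take $\sigma=c/\sqrt r$ with $\Pr[\|\Gamma\|\le1/8]\ge0.99$.

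Fix a smooth nonincreasing function $\chi$ that equals $1$ up to $1/4$ and $0$ from $1/2$ on. Put $\theta_1=400\epsilon$, which we may assume is at most $1/8$. For $0\le\theta\le\theta_1$, let
$$\chi_\theta=\chi(\|\Gamma\|+\theta),\qquad R=\theta I+\Gamma.$$
Where $\chi_\theta=0$, we use $R=0$ instead, so that always $\|R\|\le1/2$. For a $\{0,1\}$-valued decision $f$, define
$$\phi(\theta)=\mathbf E[\chi_\theta f].$$

#### C.3 From Ranking to Testing

**Lemma 2** *Suppose an $(\epsilon,N)$-accurate scheme codes $S$ with $b$ bits. Then there are a message $\tau(Z,A)$ of $2b+15$ bits and a decision $f(\tau,G)$, both also depending on an independent seed, such that $\phi(0)\le1/N$ and $\phi(\theta_1)\ge0.6$.*

*Proof.* Let $\mu_\theta$ be the law of $(Z,A,G)$ when $\Gamma$ is reweighted in proportion to $\chi_\theta$. By (P1), the marginals of $(Z,A)$ and of $G$ do not depend on $\theta$.

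Draw the query and a planted item from $\mu_\theta$. Draw $N-1$ decoys independently from $\mu_0$, conditioned on the query's data. Break ties by independent uniform tags. The tags and the randomness used to generate the decoys are added to the seed.

For $\theta=0$, the planted item wins with probability $1/N$, by symmetry. For $\theta=\theta_1$, (3) shows that its affinity exceeds all others by more than $\epsilon$, except with probability $0.01$. It then wins with probability at least $2/3-0.01$.

If $T$ is the query, the winner is determined by $G$, the seed and the code of $S$. Let $\tau$ be that code, and let $f$ indicate a win.

Suppose instead that $S$ is the query. For each code word, order the pairs (score, tag) lexicographically. Split them into $J=2^{b+15}$ consecutive intervals of equal probability under the marginal law of $G$ and the tag. The message $\tau$ consists of the code of $S$ and the index of the interval containing the best decoy. Let $f=1$ when the planted item falls in a higher interval.

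Then $f=1$ implies a win. A win with $f=0$ requires the planted item to fall in the announced interval. To bound this probability, condition on $Z$, $R$ and all of the seed except the planted item's tag, and let $p_\tau$ be the probability of message $\tau$. The canonical correlations of $(A,G)$ are at most $\|R\|/\sqrt6$. By (F3) and concavity, the probability is at most
$$\sum_\tau(p_\tau/J)^{2/3}\le(2^bJ)^{1/3}J^{-2/3}=1/32.$$

In both cases $\phi(0)\le1/N$ and $\phi(\theta_1)\ge0.99\,(2/3-0.01-1/32)>0.6$. ∎

#### C.4 The Growth of the Acceptance Probability

**Lemma 3** *Let $\tau(Z,A)$ have $b'$ bits, let $f=f(\tau,G)\in\{0,1\}$, and put $p=b'+q$. For every integer $0\le L\le r/2$ and every $0\le\theta\le\theta_1$,*
$$\phi'(\theta)\le C\sqrt q\,\big(\phi(\theta)+e^{-q}\big)\,\Lambda(p),$$
*where*
$$\Lambda(p)=\sqrt{rL}+\min\Big\{\sqrt p,\ \sqrt{\frac{pr}{d}}+\frac{p}{\sqrt{(L+1)d}}\Big\}.$$

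*Proof.* The inequality is linear in $\phi$, so we may fix the seed.

*Step 1: the favored directions.* Define
$$v=\mathbf E[\xi_2\mid Z,Y,\tau]\in\mathbb R^{h\times r}.$$
As a function of $(Z,Y,\tau)$, it does not involve $R$. Let $\Pi$ be the projection onto $L$ leading right singular vectors of $v$, chosen measurably. Set
$$D=\frac r{r-L}(I-\Pi),\qquad Q=I-D.$$
The eigenvalues of $Q$ are $1$, with multiplicity $L$, and $-L/(r-L)$. The $(L+1)$-th singular value of $v$ is at most $|v|/\sqrt{L+1}$. Hence
$$\operatorname{tr}Q=0,\quad\|Q\|\le1,\quad|Q|^2\le2L,\quad|vD|\le2|v|,\quad\|vD\|\le\frac{2|v|}{\sqrt{L+1}}.\tag{4}$$

*Step 2: moving $Q$ onto the noise.* Write $\chi'_\theta=\chi'(\|\Gamma\|+\theta)\le0$. By (P2) and $I=D+Q$,
$$\phi'=\mathbf E[\chi_\theta'f]+\mathbf E[\chi_\theta f\langle\mathcal M,D\rangle]+\mathbf E[\chi_\theta f\langle\mathcal M,Q\rangle].$$

Consider $V(\Gamma)=\mathbf E_{\theta I+\Gamma}[fQ]$. Since $Q$ is traceless, $V$ is a vector field on the traceless matrices. By (P2), its divergence is $\mathbf E_R[f\langle\mathcal M,Q\rangle]$. Gaussian integration by parts gives
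$$\mathbf E[\chi_\theta\operatorname{div}V]=\sigma^{-2}\,\mathbf E[\chi_\theta\langle\Gamma,V\rangle]-\mathbf E\langle\nabla_\Gamma\chi_\theta,V\rangle.$$
Almost everywhere,
$$|\langle\nabla_\Gamma\chi_\theta,V\rangle|\le|\chi'_\theta|\,\|V\|\le-\chi_\theta'\,\mathbf E_Rf.$$
The two terms involving derivatives of $\chi$ therefore have a nonpositive sum, and
$$\phi'\le\mathbf E\big[\chi_\theta f\,\langle\xi_1DZ^\top,W\rangle\big]+\sigma^{-2}\,\mathbf E\big[\chi_\theta f\,\langle\Gamma,Q\rangle\big].\tag{5}$$

The matrix $W$ is independent of $(\Gamma,U,Z,\xi_0,\xi_1,\xi_2)$, and $\chi_\theta f$ is a function of $(\Gamma,U,\tau,W)$. In (5) we may thus replace $\xi_1DZ^\top$ by
$$X=\mathbf E[\xi_1DZ^\top\mid\Gamma,U,\tau].$$

*Step 3: bounding $X$.* Fix $\Gamma$, $U$ and a value of $\tau$. Write $\mathbf E'$ for expectation given these three, and put
$$\ell=2+\ln\frac1{\Pr[\tau\mid\Gamma,U]}.$$
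We claim that
$$|X|\le C\Lambda(\ell).\tag{6}$$

Let $\eta=\xi_1-\xi_2$. The message depends on $\xi_1,\xi_2$ only through their sum, so $\eta$ is independent of $(\Gamma,U,Z,\tau)$. Also, $v$ remains the conditional mean of $\xi_2$ when $\Gamma$ and $U$ are added to the conditioning. Since $D$ is a function of $(Z,Y,\tau)$, for any fixed $\Theta\in\mathbb R^{h\times h}$ with $|\Theta|=1$ we get
$$\langle X,\Theta\rangle=\mathbf E'\langle vD,\Theta Z\rangle+\mathbf E'\langle\eta D,\Theta Z\rangle.\tag{7}$$

Consider the second term. We have $\mathbf E'[\eta\mid Z]=0$ and $D=I-Q$, so it equals $-\mathbf E'\langle Q,\eta^\top\Theta Z\rangle$. Moreover, $\mathbf E'|\eta^\top\Theta Z|^2=2r\,\mathbf E'|\Theta Z|^2\le2r$. By (4) and the Cauchy–Schwarz inequality, this term is at most $2\sqrt{rL}$.

For the first term, define
$$\Psi(Z)=\sup\Big\{\langle K,\Theta Z\rangle:\ |K|\le1,\ \|K\|\le(L+1)^{-1/2}\Big\}.$$
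By (4), the first term of (7) is at most $2\,(\mathbf E'|v|^2)^{1/2}(\mathbf E'\Psi^2)^{1/2}$. We bound the two factors in turn.

By (F5), $|v|^2\le2\ln(1/\Pr[\tau\mid Z,Y])$. Bayes' rule gives
$$\mathbf E'\frac1{\Pr[\tau\mid Z,Y]}\le\frac1{\Pr[\tau\mid\Gamma,U]}.$$
Hence $\mathbf E'|v|^2\le2\ell$, by Jensen's inequality.

Next, $0\le\Psi\le|\Theta Z|\le1$. Given $(\Gamma,U)$ alone, $Z$ has its original law, under which $\mathbf E\Psi\le\sqrt{r/h}$. The function $\Psi$ is $(L+1)^{-1/2}$-Lipschitz, because $|\Theta^\top K|\le\|K\|$. By Hölder's inequality and (F2),
$$(\mathbf E'\Psi^2)^{1/2}\le\Pr[\tau\mid\Gamma,U]^{-1/\ell}\,\|\Psi\|_\ell\le C\min\Big\{1,\ \sqrt{\frac rh}+\sqrt{\frac\ell{(L+1)h}}\Big\}.$$
Taking the supremum over $\Theta$ in (7), and using $h\ge d/3$, proves (6).

*Step 4: moments.* Since $\tau$ takes at most $2^{b'}$ values, $\mathbf Ee^\ell\le e^22^{b'}$. Therefore $\|\ell\|_q\le Cp$. As $W$ is independent of $X$, (6) gives
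$$\|\langle X,W\rangle\|_q\le C\sqrt q\,\Lambda(p).$$
By (P1), $Q$ is independent of $\Gamma$. Hence, by (4),
$$\|\sigma^{-2}\langle\Gamma,Q\rangle\|_q\le\sigma^{-1}\sqrt{2Lq}\le C\sqrt{qrL}.$$
Finally, $0\le\chi_\theta f\le1$, so for any random variable $\zeta$, Hölder's inequality gives
$$\mathbf E[\chi_\theta f\zeta]\le\|\zeta\|_q\,\phi^{1-1/q}\le e\,\|\zeta\|_q\,(\phi+e^{-q}).$$
Applying this to both terms of (5) proves the lemma. ∎

#### C.5 Proof of the Lower Bound in Theorem 2

Combine Lemmas 2 and 3 with $p=2b+15+q$, and integrate $(\ln(\phi+e^{-q}))'$ over $[0,\theta_1]$. For every $N\ge2$,
$$cq\le\ln\frac{0.6+e^{-q}}{1/N+e^{-q}}\le C\epsilon\sqrt q\,\Lambda(p).$$
Since $q\asymp\epsilon^2k$, there is an absolute constant $C_1$ such that, for all integers $0\le L\le r/2$,
$$k\le C_1\Big(rL+\min\Big\{p,\ \frac{pr}d+\frac{p^2}{(L+1)d}\Big\}\Big).\tag{8}$$

Taking $L=0$ gives $p\ge k/C_1$. We have $15+q\le C\epsilon^2k$, so for $\epsilon_0$ small this yields $p\le4b$ and $b\ge ck$.

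Now take
$$L=\min\big\{\lfloor r/2\rfloor,\ \lfloor k/(2C_1r)\rfloor\big\}.$$
Then $C_1rL\le k/2$ and $L+1\ge c\min\{r,\,1+k/r\}$. So (8) gives
$$b\ge c\min\Big\{\frac{dk}r,\ \sqrt{dk(L+1)}\Big\}\ge c\min\Big\{\frac{dk}r,\ \sqrt{dk}+k\sqrt{\frac dr},\ \sqrt{rdk}\Big\}.$$
Together with $b\ge ck$, this proves $b\ge c\beta(r,d,k)$. The argument of C.2–C.5 used only $n\ge3d$. ∎

**Remark 1** Suppose the query $S$ is coded and the decoder sees the entire database. Place the planted item at a uniformly random position, and let $f$ indicate that this position is returned. In Lemma 1 the decoys are independent of the query. The same is true in Lemma 2 if we take $\Gamma=0$. In both cases the decoder can generate the decoys itself, so no interval index is needed. Lemma 3 holds with $\Gamma=0$ and $L=0$, since then $Q=0$. The bound $\Omega(k+\min\{dk/r,\sqrt{dk}\})$ therefore holds for every such decoder.

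### D Proofs of the Corollaries

**Proof of Corollary 1.** Section B gives the upper bound. For the lower bound we may assume $\delta\le1/6$, by taking a median of a constant number of repetitions. An estimator then gives a $(2\epsilon,\lfloor1/(3\delta)\rfloor)$-accurate ranking scheme, and Theorem 2 applies.

For the maximum over $r$, note that $\min\{k\sqrt{d/r},\sqrt{rdk}\}\le\sqrt d\,k^{3/4}$. If $k\le d^2$, this order is attained at $r=\lceil\sqrt k\,\rceil$. Otherwise the term $k$ dominates. ∎

**Proof of Corollary 2.** For the lower bound, take $\rho=P_SP_S^\top/r$ and $H=P_TP_T^\top$, with $d=\lfloor n/3\rfloor$ and $r=\lceil1/\epsilon\rceil$. After a constant number of repetitions, a description gives a $(2\epsilon,2)$-accurate scheme. Since $\epsilon\ge C/n$, the last sentence of Theorem 2 applies and gives $\Omega(\sqrt n\,\epsilon^{-3/2})$.

For the upper bound, we may assume $\rho$ and $H$ are real, at the cost of doubling $n$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and eigenvectors of $\rho$, and put $L=\lceil C/\epsilon\rceil$. We keep the leading part and sample the rest, as in [12].

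Form the vectors $\sqrt{\lambda_i}\,e_i$ for $i\le L$. Add $L$ independent vectors
$$L^{-1/2}\sum_{i>L}\pm\sqrt{\lambda_i}\,e_i$$
with random signs. Write these at most $2L$ vectors as $\sqrt{p_j}\,u_j$ with $|u_j|=1$, so that $\sum_jp_j=1$. The sum $\sum_jp_j\,u_j^\top Hu_j$ has mean $\operatorname{tr}(\rho H)$ and variance at most $2\lambda_{L+1}/L\le2/L^2$.

Round each $p_j$ down to a multiple $\tilde p_j$ of $\epsilon/(6L)$. This changes the sum by at most $\epsilon/3$, and storing the weights costs $O(L\log(L/\epsilon))$ bits.

Put $b=C\sqrt n\,\epsilon^{-3/2}$, and code $u_j$ with $m_j=2+\lceil b\tilde p_j\rceil$ independent sign bits. By (2) for a single vector, we obtain an unbiased estimate of $u_j^\top Hu_j$ with variance $O(1/m_j+n/m_j^2)$. The weighted sum of these estimates has variance $O(1/b+Ln/b^2)$.

For large enough constants, and using $n\ge1/\epsilon$, both variances are at most $\epsilon^2/100$. Chebyshev's inequality gives the required accuracy. The total length is $O(\sqrt n\,\epsilon^{-3/2})$. ∎
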